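# The Approximation Threshold of User Ordering in Dense Asynchronous MIMO Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous multiple-input multiple-output (MIMO) wireless powered communication network (WPCN), each user switches from harvesting to transmitting at its own time. Lee, Kim, Lee, and Lee maximized the sum rate for a given order of these times. This paper determines what can be guaranteed in polynomial time when the order is also optimized. The arrays may have any size, and the network is dense, meaning that each user contributes a vanishing share of the received signal-plus-noise covariance. Let $\rho\le1$ be the ratio of average to peak power at the power beacon. A uniformly random order attains, in expectation and up to a vanishing error, the fraction**

$$\min_{s>0}\ \frac{s-\rho(1-e^{-s})}{\ln(e^{s}-\rho s)}$$

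**of the optimal sum rate. For every rational $\rho$, guaranteeing any larger constant is NP-hard. At $\rho=1/2$ the threshold is about $0.843$, whereas a fixed order guarantees only $2/3$. We also determine the threshold when the beacon is given extra power. A factor $e^{\rho}$ lets a random order asymptotically match the best order in dense networks, and no smaller factor suffices for any polynomial-time algorithm unless P = NP.**

***Index Terms*—Energy beamforming, hardness of approximation, multiple-input multiple-output (MIMO), user ordering, wireless powered communication networks (WPCNs).**

## I. Introduction

In a wireless powered communication network (WPCN), a power beacon (PB) charges users, who spend the harvested energy on transmissions to a base station (BS) [1]. A user that stops harvesting early has more time to transmit but less energy. When users may stop at different times, the designer must decide who stops first.

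### A. Related Works and Motivations

The sum rate of the synchronous multiuser MIMO WPCN was maximized in [2]. Lee, Kim, Lee, and Lee [3] allowed individual energy harvesting (EH) durations $\tau_1,\dots,\tau_K$. They indexed the users so that $\tau_1\le\dots\le\tau_K$ and reduced the remaining design to a convex program. Since the users have different channels, each of the $K!$ indexings gives its own program, and the choice among them remains open. Asynchronous operation has also been studied for energy efficiency [4].

For single-antenna time division systems, Kang *et al.* [5] compared orders by simulation. Iqbal *et al.* gave an ordering heuristic for throughput [6] and proved that minimum-length scheduling with discrete rates is NP-hard [7]. To our knowledge, no tight approximation guarantee is known for ordering in these models or in that of [3].

Our methods draw on the theory of approximation algorithms. Random orders were shown to be optimal for ordering constraint satisfaction problems in [8], by reduction from Unique Games. Closest in technique are the results of Feige [9] and of Barman, Fawzi, and Fermé [10] on coverage and concave coverage. From them we take the use of Label Cover with partition gadgets, and the use of concavity to discount overloaded elements. Label Cover reductions with several size classes appear in [11]. The new difficulty is that the PB controls a divisible resource. It can concentrate its power on any subset of its antennas and change that subset over time.

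### B. Contributions and Organization

We give matching bounds for dense networks, as defined in Section II.

1. Shuffling the users before solving the program of [3] asymptotically achieves an explicit fraction $\gamma$ of the optimum. The error term does not depend on the number of antennas or on the signal-to-noise ratio (SNR). A channel-independent list of at most $K^3$ orders can replace the shuffle.
2. Exceeding $\gamma$ by any constant is NP-hard when the PB and BS array sizes are part of the input. This also bounds what is possible for general networks.
3. Both results extend to the whole tradeoff between sum rate and additional PB power.

Section II states the model, and Section III presents the two bounds. Section IV compares them with conventional designs. Section V evaluates the constants, and Section VI concludes. The main proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. For a matrix, $|\cdot|$ is the determinant and $\|\cdot\|$ is the spectral norm. Rates are in nats.

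## II. System Model

We use the model of [3]. The PB, the BS, and each of the $K$ users have $N_P$, $N_B$, and $N_U$ antennas. User $i$ has downlink channel $\mathbf G_i\in\mathbb C^{N_U\times N_P}$, uplink channel $\mathbf H_i\in\mathbb C^{N_B\times N_U}$, and EH efficiency $\eta_i\in(0,1]$. The frame length and noise variance are one. The PB has average and peak power budgets $P_A\le P_P$. We normalize $P_A=1$ and put $\rho=P_A/P_P$.

A *schedule* consists of EH durations $\tau_i\in[0,1]$, an energy covariance $\mathbf Q(t)\succeq\mathbf 0$, and information covariances $\mathbf S_i(t)\succeq\mathbf 0$ that vanish for $t\le\tau_i$. We allow a *power margin* $a\ge1$, which multiplies both budgets. For an order $\pi$, let $R_\pi(a)$ be the value of

$$
\begin{aligned}
\text{(P1)}:\ \max\ &\int_0^1\ln\Big|\mathbf I+\sum_i\mathbf H_i\mathbf S_i(t)\mathbf H_i^H\Big|\,dt\\
\text{s.t. }\ &\int_{\tau_i}^1\operatorname{tr}\mathbf S_i(t)\,dt\le\eta_i\int_0^{\tau_i}\operatorname{tr}(\mathbf G_i\mathbf Q(t)\mathbf G_i^H)\,dt\quad\forall i,\\
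&\int_0^1\operatorname{tr}\mathbf Q(t)\,dt\le a,\qquad \operatorname{tr}\mathbf Q(t)\le a/\rho,\\
&\tau_{\pi(1)}\le\dots\le\tau_{\pi(K)}.
\end{aligned}
$$

Averaging the covariances between consecutive switching times preserves feasibility and, by concavity, does not lower the rate. Hence (P1) with $a=1$ is the problem of [3] for the order $\pi$. By the convex reformulation in [3], its value can be approximated to any fixed relative accuracy in polynomial time. Put

$$R^\star(a)=\max_\pi R_\pi(a),\qquad R^\star=R^\star(1).$$

Integrating the covariances over the whole frame shows that $R^\star\le\bar R$, where

$$
\begin{aligned}
\text{(P2)}:\ \bar R=\max_{\mathbf W,\mathbf V_i\succeq\mathbf 0}\ &\ln\Big|\mathbf I+\sum_i\mathbf H_i\mathbf V_i\mathbf H_i^H\Big|\\
\text{s.t. }\ &\operatorname{tr}\mathbf W\le1,\quad \operatorname{tr}\mathbf V_i\le\eta_i\operatorname{tr}(\mathbf G_i\mathbf W\mathbf G_i^H)\quad\forall i.
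\end{aligned}
$$

Write $\mathbf M_i=\mathbf H_i\mathbf V_i\mathbf H_i^H$ and $\mathbf M=\sum_i\mathbf M_i$.

**Definition 1:** A network is *$\kappa$-dense* if some optimal solution of (P2) satisfies $\mathbf M_i\preceq\kappa(\mathbf I+\mathbf M)$ for all $i$.

Each of the following conditions is sufficient, and neither limits the total SNR.

- The users are individually weak: $\eta_i\|\mathbf G_i\|^2\|\mathbf H_i\|^2\le\kappa$ for all $i$. Then $\mathbf M_i\preceq\kappa\mathbf I$.
- Every user belongs to a *cluster* of at least $1/\kappa$ users with identical parameters. Then we may average the $\mathbf V_i$ within each cluster.

## III. Optimal Polynomial-Time Ordering for Asynchronous WPCN

### A. Optimal Power Profile

By time $t$ the PB can have radiated at most the fraction

$$c(t)=\min\{t/\rho,1\},\qquad t\ge0,$$

of its energy. If its beam pattern never changes, a user that switches at time $t$ collects at most this fraction of its full-frame energy. A unit of energy spent at time $t$ therefore costs at least $1/c(t)$ units of full-frame energy. This leads to the scalar problem

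$$\Phi(x)=\max_{p\ge0}\left\{\int_0^1\ln(1+p(t))\,dt:\ \int_0^1\frac{p(t)}{c(t)}\,dt\le x\right\}.\tag{1}$$

For $s\ge0$, the function $p(t)=(e^sc(t)-1)^+$ maximizes $\ln(1+p)-e^{-s}p/c(t)$ pointwise. It is therefore optimal in (1) for its own cost. Integration gives

$$x=e^s-1-\rho s,\qquad\Phi(x)=s-\rho(1-e^{-s}),\qquad\Phi'(x)=e^{-s}.\tag{2}$$

Thus $\Phi$ is increasing and concave, with $\Phi(0)=0$. For $1\le a\le e^\rho$, define

$$\gamma(\rho,a)=\inf_{x>0}\frac{\Phi(ax)}{\ln(1+x)}=\inf_{s>0}\frac{s-\rho(1-e^{-s})}{\ln\big(1+(e^s-1-\rho s)/a\big)}.\tag{3}$$

The optimizer in (1) depends on the SNR, whereas one MIMO user may feed eigenmodes with very different SNRs. The next lemma shows that a single profile serves all of them without lowering the worst-case ratio.

**Lemma 1:** We have $\gamma(\rho,a)<1$ for $1\le a<e^\rho$, where the infimum is attained, and $\gamma(\rho,e^\rho)=1$. For each $a\in[1,e^\rho]$ there are $t_0\in[0,1)$ and a bounded function $\varphi$, with $\varphi=0$ on $[0,t_0]$ and $\varphi(t)\ge t-t_0$ on $(t_0,1]$, such that $\int_0^1\varphi/c=a$ and

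$$\int_0^1\ln(1+\lambda\varphi(t))\,dt\ge\gamma(\rho,a)\ln(1+\lambda)\quad\text{for all }\lambda\ge0.\tag{4}$$

*Proof:* See Appendix A. ∎

### B. Channel-Independent Ordering

**Theorem 1:** Let $1\le a\le e^\rho$ and $b=\sqrt{a\kappa}\in(0,1]$. Give the users pairwise independent keys $\theta_i$, each uniform on $[0,1)$, and let $\pi$ sort the keys. Then every $\kappa$-dense network satisfies

$$\mathbb E[R_\pi(a)]\ge\Big(\gamma(\rho,a)-b\big(3+\ln\tfrac1b\big)\Big)\bar R.\tag{5}$$

In particular, (5) holds for a uniformly random order.

*Proof:* See Appendix B. ∎

The randomness can be removed. For independent uniform $\omega,\omega'\in[0,1)$, the keys $\theta_i=(i-1)\omega+\omega'\bmod1$ are pairwise independent and uniform. The orders they generate are the Sós permutations. There are at most $K^3$ of these, obtained by taking one $\omega$ from each Farey interval of order $K-1$ and all cyclic shifts [12, Lemma 1 and Theorem 4]. At least one of them meets the bound in (5). Solving (P1) for each and keeping the best is a deterministic polynomial-time algorithm.

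### C. Hardness of Further Improvement

**Theorem 2:** Fix rational $\rho\in(0,1]$ and $a\in[1,e^\rho)$, and fix $\kappa,\varepsilon>0$. Given a $\kappa$-dense network, it is NP-hard to distinguish between

$$R^\star\ge(1-\varepsilon)\bar R\qquad\text{and}\qquad R^\star(a)\le(\gamma(\rho,a)+\varepsilon)\bar R.$$

This holds even if all channel entries are $0$ or $1$, the efficiencies are rational, and $N_U$ is a constant depending only on $\rho$, $a$, and $\varepsilon$. The numbers $K$, $N_P$, and $N_B$ are part of the input.

*Proof:* See Appendix C. ∎

In the first case of our construction, the PB can charge nearly disjoint groups of users in turn. Each group covers all BS antennas and transmits while the next is charged. In the second case, changing the beam pattern is essentially useless, and (1) governs the rate.

The obstacle is that the PB can always single out some users by activating few antennas. We therefore build the network from many levels with widely separated scales. Energy that is spread out relative to a level charges that level's users evenly. Energy that is concentrated relative to a level reaches few of its BS antennas, and concavity makes it nearly worthless there. Each unit of energy falls between these cases at only one level.

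**Corollary 1:** Fix rational $\rho\in(0,1]$ and $a\in[1,e^\rho)$, and let $\varepsilon>0$. For sufficiently small $\kappa$, a polynomial-time algorithm finds an order with

$$R_\pi(a)\ge(\gamma(\rho,a)-\varepsilon)R^\star$$

in every $\kappa$-dense network. Unless P = NP, there is no $\kappa>0$ for which a polynomial-time algorithm guarantees $(\gamma(\rho,a)+\varepsilon)R^\star$.

*Proof:* The first claim follows from Section III-B and $\bar R\ge R^\star$. For the second, apply Theorem 2 with an error $\varepsilon'$ such that $(\gamma+\varepsilon)(1-\varepsilon')>\gamma+\varepsilon'$. Approximating $R_\pi(a)/\bar R$ for the returned order would separate the two cases. ∎

With margin $e^\rho$, Theorem 1 gives a random order at least $(1-o(1))R^\star$ in expectation as $\kappa\to0$. For rational $\rho$, Corollary 1 excludes this guarantee at every smaller margin unless P = NP. The worst-case price of not knowing the best order in a dense network is thus exactly $10\log_{10}e^\rho\approx4.34\rho$ dB.

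## IV. Conventional WPCN

In this section $a=1$. In both examples, $\eta_i=1$ and the users form clusters of size $\lceil1/\kappa\rceil$, so the networks are $\kappa$-dense for any prescribed $\kappa$. The *gain* of a cluster is the sum of $\|\mathbf H_i\|^2$ over its users.

### A. Fixed Order and Synchronous Methods

Take an optimal solution of (P2) and set all $\tau_i=\rho/(1+\rho)$. Use $\mathbf Q=\mathbf W/\rho$ before this time and $\mathbf S_i=\mathbf V_i$ after it. This synchronous schedule is feasible for every order and achieves $\bar R/(1+\rho)$.

A fixed order guarantees no more. Let $\Lambda$ be a large integer, $N_P=N_U=1$, and $\mathbf G_i=1$. Take one strong cluster of gain $e^\Lambda-1$ and $\Lambda^3$ weak clusters of gain $\rho/\Lambda^2$. Each cluster reaches only its own BS antenna.

Let the PB radiate unit power, the strong users switch at $1/\Lambda$, and the weak users switch at $1-1/\Lambda$. This gives

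$$R^\star\ge\Big(1-\frac1\Lambda\Big)(\Lambda-\ln\Lambda)+\Lambda^2\ln\Big(1+\frac{\rho(\Lambda-1)}{\Lambda^2}\Big)=(1+\rho-o(1))\Lambda.$$

Now suppose that $\pi$ puts all weak users first, and let $\tau$ be the first switching time of a strong user. The weak clusters contribute at most $\rho\Lambda c(\tau)\le\tau\Lambda$. The strong cluster contributes at most $(1-\tau)\ln\frac{e^\Lambda}{1-\tau}\le(1-\tau)\Lambda+1$. Hence $R_\pi(1)\le\Lambda+1$, and $R_\pi(1)/R^\star\to1/(1+\rho)$.

### B. Static Energy Beamforming

The design in [3] changes its energy beam from phase to phase. Call a schedule *static* if $\mathbf Q(t)$ is always a multiple of one unit-trace matrix $\mathbf W$. The schedules in Appendix B are static, so static beamforming retains $\gamma(\rho,1)-o(1)$ of the optimum as $\kappa\to0$.

This is tight without any complexity assumption. Let $x$ minimize (3), and take $N_B=N_U=1$ and $N_P=N$. Cluster $n\in[N]$ has gain $x$ and hears only PB antenna $n$, with coefficient one. Divide the frame into $N+1$ equal slots. Charging cluster $n$ in slot $n$ and letting it transmit in slot $n+1$ achieves $\frac{N}{N+1}\ln(1+x)$.

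Under a static schedule, user $i$ in cluster $n$ harvests at most $c(\tau_i)W_{nn}$. The received power thus satisfies $\int p/c\le x$, and the rate is at most $\Phi(x)=\gamma(\rho,1)\ln(1+x)$. In the dense limit, the supremum of the gain from dynamic beamforming is therefore $1/\gamma(\rho,1)$.

## V. Numerical Results

Table I evaluates the formulas above. The entries are worst-case limits as $\kappa\to0$, not fading averages. The simulations of [3] use $\rho=1/2$.

**TABLE I. Worst-Case Performance in Dense Networks**

| $\rho$ | Fixed order, $1/(1+\rho)$ | Threshold $\gamma(\rho,1)$ | Required margin $e^\rho$ |
|---|---|---|---|
| 1/4 | 0.800 | 0.924 | 1.09 dB |
| 1/2 | 0.667 | 0.843 | 2.17 dB |
| 1 | 0.500 | 0.662 | 4.34 dB |

The error term in (5) has not been optimized. At $\rho=1/2$ and $a=1$, the bound exceeds $2/3$ once $\kappa$ is below about $7\times10^{-4}$.

## VI. Conclusion

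For dense asynchronous MIMO WPCNs with unrestricted array sizes, shuffling the users raises the worst-case guarantee of the design in [3] from $1/(1+\rho)$ to $\gamma(\rho,1)-o(1)$. Unless P = NP, no polynomial-time algorithm improves this constant for rational $\rho$. Without density, our results place the threshold between these two values but do not determine it. The threshold for single-antenna users also remains open, since our reduction uses multiantenna users.

## Appendix A: Proof of Lemma 1

By (2), $\Phi'(0)=1$ and $\Phi(x)=\ln x-\rho+o(1)$ as $x\to\infty$. The ratio $\Phi(ax)/\ln(1+x)$ therefore tends to $a$ as $x\to0$ and to $1$ as $x\to\infty$.

First let $a=e^\rho$. Take $\varphi=e^\rho c$ and $t_0=0$. Then $\int\varphi/c=a$, and $\int\ln\varphi=0$ because $\int_0^1\ln c=-\rho$. Jensen's inequality for the convex function $r\mapsto\ln(1+\lambda e^r)$ gives

$$\Phi(a\lambda)\ge\int_0^1\ln(1+\lambda\varphi)\ge\ln(1+\lambda).$$

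Together with the limit at infinity, this proves $\gamma=1$ and (4).

Now let $a<e^\rho$. The ratio is below $1$ for large $x$, so it attains its infimum $\gamma<1$ at some $x_\star>0$. Choose $s$ with $e^s-1-\rho s=ax_\star$, and set

$$\varphi(t)=\frac{(e^sc(t)-1)^+}{x_\star},\qquad t_0=\rho e^{-s}.$$

Then $\int\varphi/c=a$. On $[t_0,1]$ the function $\varphi$ is concave, with $\varphi(t_0)=0$ and $\varphi(1)\ge a\ge1$. Thus $\varphi(t)\ge t-t_0$ there.

Let $D(\lambda)$ be the left side of (4) minus the right side. Write

$$D(\lambda)=\big[\Phi(a\lambda)-\gamma\ln(1+\lambda)\big]-\Big[\Phi(a\lambda)-\int_0^1\ln(1+\lambda\varphi)\Big].$$

Both brackets are differentiable, nonnegative, and zero at $x_\star$. Hence $D(x_\star)=D'(x_\star)=0$.

We finish with a sign-change argument of the classical kind in [13]. For $r>0$, let

$$g(r)=\operatorname{meas}\{t:\varphi(t)>r\}-\gamma\,\mathbb 1\{r<1\}.$$

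This function is bounded and has bounded support. By Fubini's theorem, for $h>0$,

$$J(h):=\int_0^\infty\frac{g(r)}{r+h}\,dr=D(1/h).$$

So $J(h_\star)=J'(h_\star)=0$ at $h_\star=1/x_\star$.

The function $g$ is nonincreasing on $(0,1)$ and nonnegative on $(1,\infty)$. There is therefore an $r_0\in[0,1]$ such that $(r-r_0)(r-1)g(r)\ge0$ almost everywhere. For $h\ne h_\star$, partial fractions give

$$\frac{(r-r_0)(r-1)}{(r+h)(r+h_\star)^2}=\frac{A_1}{r+h}+\frac{A_2}{r+h_\star}+\frac{A_3}{(r+h_\star)^2},\qquad A_1=\frac{(h+r_0)(h+1)}{(h-h_\star)^2}>0.$$

Multiply by $g(r)$ and integrate. The last two terms vanish, leaving $0\le A_1J(h)$. Thus $D\ge0$, which is (4). ∎

## Appendix B: Proof of Theorem 1

Fix a solution of (P2) as in Definition 1. Sums over $\lambda$ run over the eigenvalues of $\mathbf M$ with multiplicity, so $\bar R=\sum_\lambda\ln(1+\lambda)$. For $\mu\ge0$, define

$$\psi_\lambda(\mu)=\int_0^1\frac{\mu\lambda\,d\nu}{1+b+\nu(\mu+b)\lambda}=\frac{\mu}{\mu+b}\ln\Big(1+\frac{(\mu+b)\lambda}{1+b}\Big).\tag{6}$$

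The integral form shows that $\psi_\lambda$ is concave, with $\psi_\lambda(0)=0$.

**Lemma 2:** If $\xi_1,\dots,\xi_K\in[0,b/\kappa]$ are pairwise independent with common mean $\mu$, then

$$\mathbb E\ln\Big|\mathbf I+\sum_i\xi_i\mathbf M_i\Big|\ge\sum_\lambda\psi_\lambda(\mu).$$

*Proof:* With $\mathbf X=\sum_i\xi_i\mathbf M_i$, we have

$$\ln|\mathbf I+\mathbf X|=\int_0^1\sum_i\xi_i\operatorname{tr}\big(\mathbf M_i(\mathbf I+\nu\mathbf X)^{-1}\big)\,d\nu.\tag{7}$$

Pairwise independence and density give $\mathbb E[\mathbf X\mid\xi_i]\preceq\mu\mathbf M+b(\mathbf I+\mathbf M)$. Matrix inversion is operator convex and order reversing, so for $0\le\nu\le1$,

$$\mathbb E\big[(\mathbf I+\nu\mathbf X)^{-1}\mid\xi_i\big]\succeq\big((1+b)\mathbf I+\nu(\mu+b)\mathbf M\big)^{-1}.$$

Apply this to the $i$th term of (7), take expectations, and sum over $i$. ∎

*The schedule.* Take $\varphi$ from Lemma 1, extended by zero outside $[0,1]$. Let $\tau_i$ be the $\theta_i$-quantile of the probability density $\varphi/(ac)$. These times are pairwise independent and ordered by $\pi$.

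We first use a frame of length $1+b$. The PB sends $\mathbf Q(t)=a\mathbf W/\rho$ until time $\rho$ and is silent afterward. User $i$ harvests at least $ac(\tau_i)\operatorname{tr}\mathbf V_i$, so it can transmit

$$\mathbf S_i(t)=\xi_i(t)\mathbf V_i,\qquad\xi_i(t)=\frac{ac(\tau_i)}{b}\,\mathbb 1\{\tau_i<t\le\tau_i+b\}.$$

Now compress time by the factor $1+b$, keeping all powers unchanged. All energies and the rate are divided by $1+b$, and the result is feasible for (P1) with order $\pi$.

*Its rate.* We have $\xi_i(t)\le a/b=b/\kappa$ and $\mathbb E\xi_i(t)=\frac1b\int_{t-b}^t\varphi$. Lemma 2 and Jensen's inequality give

$$(1+b)\,\mathbb E[R_\pi(a)]\ge\sum_\lambda\int_0^{1+b}\psi_\lambda\Big(\frac1b\int_{t-b}^t\varphi\Big)dt\ge\sum_\lambda\int_0^1\psi_\lambda(\varphi(t))\,dt.\tag{8}$$

For $t\in(t_0,1]$, (6) and the concavity of the logarithm yield

$$(1+b)\psi_\lambda(\varphi)\ge\frac{\varphi}{\varphi+b}\ln(1+\lambda\varphi)\ge\ln(1+\lambda\varphi)-\min\Big\{1,\frac b{t-t_0}\Big\}\ln(1+\lambda).$$

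The second step uses $\ln(1+\lambda\varphi)\le\max\{1,\varphi\}\ln(1+\lambda)$, together with $\varphi\ge t-t_0$ and $b\le1$. The minimum integrates to at most $b(1+\ln\frac1b)$. By (4) and (8),

$$\mathbb E[R_\pi(a)]\ge\frac{\gamma(\rho,a)-b(1+\ln\frac1b)}{(1+b)^2}\,\bar R.$$

Since $\gamma\le1$ and $1-2b\le(1+b)^{-2}\le1$, this implies (5). ∎

## Appendix C: Proof of Theorem 2

A *Label Cover* instance is a biregular bipartite graph on $\mathcal U\cup\mathcal V$ with a map $f_{uv}:\Sigma\to\Gamma$ on each edge. A labeling assigns $\alpha_u\in\Sigma$ to each $u\in\mathcal U$ and $\beta_v\in\Gamma$ to each $v\in\mathcal V$. It satisfies the edge $uv$ if $f_{uv}(\alpha_u)=\beta_v$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP and parallel repetition theorems [14], [15], in the regular form of [9]. *For every $\sigma>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish value $1$ from value at most $\sigma$.*

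### 1) Construction

Choose a rational $x>0$ with $\Phi(ax)\le(\gamma(\rho,a)+\varepsilon/2)\ln(1+x)$. Let $N$ be a large integer, fixed at the end of the proof, and put $L=N^2$. Starting from $T_1=1$, define for $\ell\in[L]$

$$k_\ell=3L^2T_\ell,\qquad m_\ell=Lk_\ell,\qquad T_{\ell+1}=Lk_\ell m_\ell.\tag{9}$$

Take a Label Cover instance for $\sigma=1/(m_LT_L)$. All these parameters are constants.

*PB antennas.* There is one for each triple $(u,\alpha,n)\in\mathcal U\times\Sigma\times[N]$.

*BS antennas.* There is one for each tuple $y$ consisting of

- a level $\ell\in[L]$;
- vertices $v_j\in\mathcal V$ for $j\in[k_L]$;
- neighbors $u_{jr}$ of $v_j$ for $j\in[k_L]$ and $r\in[m_L]$.

Repetitions are allowed. For uniform $y$, the level is uniform, the $v_j$ are independent and uniform, and the $u_{jr}$ are conditionally independent uniform neighbors. By biregularity, each $u_{jr}$ is uniform on $\mathcal U$. Given the level, we abbreviate $k=k_\ell$ and $m=m_\ell$, and use only the indices $j\le k$ and $r\le m$.

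*Users.* Let $\mathcal Z_\ell$ be the set of tuples $z=(z_1,\dots,z_k)$ of functions $z_j:\Gamma\to[m]$. Put $N_U=k_Lm_L|\Sigma|$. For each $y$ and each $z\in\mathcal Z_\ell$, create $C$ identical users as follows.

- The matrix $\mathbf H$ has a single nonzero entry, equal to $1$, from the user's first antenna to BS antenna $y$.
- The matrix $\mathbf G$ has a row for each $(j,r,\alpha)\in[k]\times[m]\times\Sigma$. If $n=z_j(f_{u_{jr}v_j}(\alpha))$ is at most $N$, this row has a $1$ in column $(u_{jr},\alpha,n)$. All other entries, including those of unused rows, are zero.
- The efficiency is $\eta=x|\mathcal U|/(Ck|\mathcal Z_\ell|)$.

We may assume $\kappa\le1$. Take $C=|\mathcal U|\lceil xN_U/\kappa\rceil$. Then $\eta\le\kappa/N_U$ and $\|\mathbf G\|^2\le N_U$, so the network is $\kappa$-dense. It can be constructed in polynomial time.

### 2) Harvested Energy

Let $\mathbf W\succeq\mathbf 0$ with $\operatorname{tr}\mathbf W\le1$. Let $w(u,\alpha,n)$ be $|\mathcal U|$ times the corresponding diagonal entry of $\mathbf W$, and put $w(u)=\sum_{\alpha,n}w(u,\alpha,n)$. Then $\mathbb E_uw(u)\le1$. Define

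$$F_w(y,z)=\frac1k\sum_{j\le k}\sum_{r\le m}\sum_{\alpha,n}w(u_{jr},\alpha,n)\,\mathbb 1\{z_j(f_{u_{jr}v_j}(\alpha))=n\}.\tag{10}$$

Each row of $\mathbf G$ has at most one nonzero entry, so only the diagonal of $\mathbf W$ affects the harvested energy. The $C$ users of type $(y,z)$ together harvest

$$C\eta\operatorname{tr}(\mathbf G\mathbf W\mathbf G^H)=\frac{xF_w(y,z)}{|\mathcal Z_\ell|}.\tag{11}$$

From now on, $y$ is uniform and $z$ is uniform on $\mathcal Z_\ell$. We have

$$\mathbb E_zF_w(y,z)=\frac1{km}\sum_{j,r}w(u_{jr}),\qquad\mathbb E[F_w\mid\ell]=\mathbb E_uw(u).\tag{12}$$

The received covariance is always diagonal. By (11) and (12), its diagonal entries in (P2) average at most $x$. The choice $\mathbf W=\mathbf I/N_P$ allows all of them to equal $x$. Hence

$$\bar R=N_B\ln(1+x).\tag{13}$$

### 3) Instances of Value One

Take a labeling that satisfies all edges, and divide the frame into $N+1$ equal slots. In slot $n\le N$, let $\mathbf Q$ be diagonal, with power $1/|\mathcal U|$ on each antenna $(u,\alpha_u,n)$. This is feasible with margin one. For this covariance, (10) equals

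$$F^{(n)}(y,z)=\frac mk\sum_{j\le k}\mathbb 1\{z_j(\beta_{v_j})=n\}.$$

Put a user in group $n$ if $n$ is the only element of $[N]$ among its values $z_j(\beta_{v_j})$. The groups are disjoint. Given $z_j(\beta_{v_j})=n$, a union bound shows that the user lies outside group $n$ with probability at most $kN/m=1/N$. So for every $y$,

$$\mathbb E_z\big[F^{(n)}\,\mathbb 1\{\text{group }n\}\big]\ge1-1/N.$$

Group $n$ switches at the end of slot $n$. In slot $n+1$, its users spend their energy at constant power on their first antennas. Users in no group stay silent. By (11), every BS antenna receives power at least $x(1-1/N)$ in each of the last $N$ slots. By concavity and (13),

$$R^\star\ge\frac{N-1}{N+1}\,\bar R.\tag{14}$$

### 4) Instances of Value at Most $\sigma$

**Lemma 3:** Suppose the value is at most $\sigma$. For every $w\ge0$ with $\mathbb E_uw(u)\le1$, there is a set $\mathcal B$ of BS antennas such that

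$$\Pr(y\in\mathcal B)\le\frac1L,\qquad\mathbb E\big[\mathbb 1\{y\notin\mathcal B\}(F_w-1)^+\big]\le\frac2L.$$

*Proof:* At level $\ell$, call $u$ *light* if $w(u)\le T_\ell$, *heavy* if $w(u)>T_{\ell+1}$, and *medium* otherwise.

Let $\mathcal B$ contain those $y$ for which some $u_{jr}$ with $j\le k$ and $r\le m$ is heavy at the level of $y$. Markov's inequality and (9) give $\Pr(y\in\mathcal B\mid\ell)\le km/T_{\ell+1}=1/L$.

Outside $\mathcal B$ we have $F_w=F_{w'}+F_{w''}$, where $w'$ and $w''$ are the restrictions of $w$ to the light and medium vertices of the level. Each vertex is medium at no more than one level. Averaging (12) over the levels therefore gives $\mathbb EF_{w''}\le1/L$. It remains to prove $\mathbb E(F_{w'}-1)^+\le1/L$ at each level.

Fix $\ell$ and write $T=T_\ell$. By (10), $F_{w'}$ is the average of $k$ independent copies of $X=\sum_{r\le m}Y_r$, where

$$Y_r=\sum_{\alpha,n}w'(u_r,\alpha,n)\,\mathbb 1\{\zeta(f_{u_rv}(\alpha))=n\}.$$

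Here $v$ is uniform, the $u_r$ are independent uniform neighbors of $v$, and $\zeta:\Gamma\to[m]$ is a uniform function. Since $0\le Y_r\le T$ and $\mathbb EY_r\le1/m$, we have $\mathbb EY_r^2\le T/m$.

For the cross terms, write $w'(u,\alpha)=\sum_nw'(u,\alpha,n)$ and

$$\chi=\mathbb E_{v,u_1,u_2}\sum_{\alpha,\alpha'}w'(u_1,\alpha)\,w'(u_2,\alpha')\,\mathbb 1\{f_{u_1v}(\alpha)=f_{u_2v}(\alpha')\}.$$

We claim that $\chi\le T^2\sigma$. Give each $u$ a distribution on $\Sigma$ that assigns probability at least $w'(u,\alpha)/T$ to each $\alpha$, and draw its label from this distribution. Independently, let each $v$ choose a uniform neighbor $u_2$, draw a fresh $\alpha'$ from that neighbor's distribution, and take the label $f_{u_2v}(\alpha')$. The expected fraction of satisfied edges is at least $\chi/T^2$, which proves the claim.

Two indicators involving different arguments of $\zeta$ have product expectation $1/m^2$. If the arguments agree, the expectation is at most $1/m$. Hence, for $r\ne r'$,

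$$\mathbb E[Y_rY_{r'}]\le\frac{\mathbb E[w'(u_1)w'(u_2)]}{m^2}+\frac\chi m\le\frac T{m^2}+\frac{T^2\sigma}m.$$

Summing gives $\mathbb EX^2\le2T+mT^2\sigma\le3T$. Thus $\operatorname{Var}F_{w'}\le3T/k=1/L^2$. Since $\mathbb EF_{w'}\le1$,

$$\mathbb E(F_{w'}-1)^+\le\mathbb E|F_{w'}-\mathbb EF_{w'}|\le1/L.\qquad∎$$

Now consider any schedule with margin $a$, in any order. For $n\in[N]$, the matrix

$$\mathbf W_n=\frac1{a\,c(n/N)}\int_0^{n/N}\mathbf Q(t)\,dt$$

has trace at most one. Let $F_n$ be its function (10), and let $\mathcal B_n$ be the set from Lemma 3. Put

$$\mathcal B=\bigcup_n\mathcal B_n,\qquad Z_y=\mathbb 1\{y\notin\mathcal B\}\,\mathbb E_z\max_nF_n(y,z).$$

Since $\max_nF_n\le1+\sum_n(F_n-1)^+$ and $L=N^2$,

$$\Pr(y\in\mathcal B)\le1/N,\qquad\mathbb EZ_y\le1+2/N.\tag{15}$$

Let $p_y(t)$ be the signal power at BS antenna $y$, and let $I_y=\int_0^1\ln(1+p_y)$. The sum rate is $N_B\,\mathbb EI_y$.

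*Antennas in $\mathcal B$.* By (11) and (12), $\mathbb E\int_0^1p_y\le ax$. The bound $\ln(1+p)\le\sqrt p$, the Cauchy–Schwarz inequality, and (15) give

$$\mathbb E\big[\mathbb 1\{y\in\mathcal B\}I_y\big]\le\sqrt{ax/N}.\tag{16}$$

*Antennas outside $\mathcal B$.* Put $h=1/N$. Rounding $\tau_i$ up to a positive multiple of $h$ shows that user $i$ of type $(y,z)$ harvests at most

$$c(\tau_i+h)\,\frac{ax\max_nF_n(y,z)}{C|\mathcal Z_\ell|}.$$

It transmits only after $\tau_i$, and $c$ is nondecreasing. Summing over the users of antenna $y$ gives

$$\int_0^1\frac{p_y(t)}{c(t+h)}\,dt\le axZ_y.$$

Define $\hat p(r)=p_y((1+h)r-h)$ for $h/(1+h)\le r\le1$, and $\hat p(r)=0$ for smaller $r$. Since $c((1+h)r)\le(1+h)c(r)$, a change of variables gives $\int_0^1\hat p/c\le axZ_y$. By (1),

$$I_y=(1+h)\int_0^1\ln(1+\hat p)\le(1+h)\,\Phi(axZ_y).\tag{17}$$

Combine (15)–(17), using that $\Phi$ is increasing and concave with $\Phi(0)=0$. This yields

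$$\frac{R^\star(a)}{N_B}\le\Big(1+\frac1N\Big)\Big(1+\frac2N\Big)\Phi(ax)+\sqrt{\frac{ax}N}.\tag{18}$$

Finally, choose $N$ so large, in terms of $\rho$, $a$, and $\varepsilon$, that $\frac{N-1}{N+1}\ge1-\varepsilon$ and the right side of (18) is at most $(\gamma(\rho,a)+\varepsilon)\ln(1+x)$. Then (13), (14), and (18) prove the theorem. ∎

## References

[1] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, pp. 418–428, 2014.

[2] H. Lee, K.-J. Lee, H.-B. Kong, and I. Lee, "Sum-rate maximization for multiuser MIMO wireless powered communication networks," *IEEE Trans. Veh. Technol.*, vol. 65, no. 11, pp. 9420–9424, 2016.

[3] H. Lee, H. Kim, K.-J. Lee, and I. Lee, "Asynchronous designs for multiuser MIMO wireless powered communication networks," *IEEE Syst. J.*, 2019, doi: 10.1109/JSYST.2018.2827077.

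[4] T. A. Zewde and M. C. Gursoy, "NOMA-based energy-efficient wireless powered communications," arXiv:1806.06286, 2018.

[5] X. Kang, C. K. Ho, and S. Sun, "Full-duplex wireless-powered communication network with energy causality," *IEEE Trans. Wireless Commun.*, vol. 14, no. 10, pp. 5539–5551, 2015.

[6] M. S. Iqbal, Y. Sadi, and S. Coleri, "Throughput maximization for full duplex wireless powered communication networks," in *Proc. IEEE ICC*, 2020.

[7] M. S. Iqbal, Y. Sadi, and S. Coleri, "Minimum length scheduling for discrete-rate full-duplex wireless powered communication networks," arXiv:2002.05525, 2020.

[8] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar, "Beating the random ordering is hard: Every ordering CSP is approximation resistant," *SIAM J. Comput.*, vol. 40, no. 3, pp. 878–914, 2011.

[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

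[10] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[11] N. Ayyadevara, N. Bansal, and M. Prabhu, "On minimizing generalized makespan on unrelated machines," arXiv:2307.13937, 2023.

[12] S. Bockting-Conrad, Y. Kashina, T. K. Petersen, and B. E. Tenner, "Sós permutations," *Amer. Math. Monthly*, vol. 128, 2021, arXiv:2007.01132.

[13] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.
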